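\documentclass{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pM}{\mathrm{pMPA}}
\newcommand{\mM}{\mathrm{mMPA}}

\title{\bf Optimal Efficiency of Informed Pooled Testing with Quantitative Assays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantitative assay can be applied to pooled samples to find the individuals whose values exceed a cutoff. Liu et al.\ (2020) compared three strategies for this task and proved that marker-assisted mini-pooling with algorithm (mMPA) needs the fewest assays. We extend the comparison to all adaptive procedures that classify every sample correctly, including those with overlapping pools and unequal volumes. The best efficiency attainable with any risk score is an expected bin packing number, $b_K$ assays per individual in a batch of $K$. We give a procedure, packed MPA, that never needs more assays than mMPA on average. If the score has Spearman's correlation $1-\delta$ with the assay value, packed MPA needs at most $b_K+5\delta^{1/3}$ assays per individual. The order $\delta^{1/3}$ is optimal: for suitable populations, every procedure exceeds $b_K$ by a constant multiple of it. A second bound applies to weak scores and shows that the advantage over mMPA can grow without limit as prevalence falls. We also show that individual testing is optimal exactly when almost every value exceeds half the cutoff.
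\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{dorfman}, laboratories have saved assays by testing mixtures of samples. In mini-pooling (MP), the members of a pool are retested only if the pool is positive. When the assay reports a concentration, as in HIV viral load monitoring, the reading of a pool also gives the total of its members. \citet{may} used this in MP with algorithm (MPA), which subtracts individual results from the total until the remainder is at most the cutoff $C$. Marker-assisted MPA \citep[mMPA;][]{liu17} retests in decreasing order of a risk score, as informative retesting does for binary assays \citep{bilder}. Matrix designs for the same problem, with and without covariates, were evaluated by \citet{hanscom} and \citet{brand}.

The general theory of these strategies is due to \citet{liu20}. Write $\phi$ for the expected number of assays per individual, $K$ for the pool size and $p$ for the prevalence of values above $C$. Their Theorem~3 shows that a stronger score makes mMPA more efficient, and their Corollaries~4 and~5 give
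\begin{equation}\label{eq:old}
\frac{1+Kp-p^K}{K}\le\phi_{\mM}\le\phi_{\mathrm{MPA}}\le\min(\phi_{\mathrm{MP}},\phi_{\mathrm{IND}}),
\end{equation}
where IND denotes individual testing. This does not say how far mMPA is from the best procedure. The lower bound concerns mMPA alone and ignores the values below the cutoff. The comparison of scores is qualitative: the authors recommend Spearman's correlation as a measure of strength, and note that they have no analytic relation between it and efficiency.

We improve this efficiency result in three ways. First, we replace the left side of \eqref{eq:old} by a larger bound $b_K$, which holds for every valid procedure and is attained when the score is perfect. Second, we insert a procedure between $b_K$ and mMPA, and bound its distance from $b_K$ in terms of Spearman's correlation for every distribution of assay values. Third, we prove that the resulting cube-root law is optimal among all adaptive procedures. The second and third results are the main contributions.

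Several ingredients come from earlier work. \citet{lavi} showed that the column maxima of a row-stochastic matrix of rank $r$ can be split into $r$ groups, each with sum at most one. This sharpens a rank bound of \citet{fan}. Our Lemma~\ref{lem:pack} is the linear programming dual form of Lavi's theorem, and we claim no novelty for it; our first result applies it to pooled testing. Recursive splitting of pools goes back to \citet{sobel}, and was studied for counting tests by \citet{aigner}. Trees built from source codes were used for heterogeneous binary group testing by \citet{li}. Rounding sizes upward by a shift in rank is the bin packing device of \citet{vega}.

Section~\ref{sec:notation} defines the class of procedures and the packing number. Section~\ref{sec:method} introduces packed MPA, and Section~\ref{sec:eff} states the efficiency results. Examples follow in Section~\ref{sec:illus} and limitations in Section~\ref{sec:disc}. The proofs are in the Appendix.

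\section{Notations and definitions}\label{sec:notation}

\subsection{Notations}

A batch consists of $K$ independent copies $(V_i,S_i)$ of a pair $(V,S)$, where $V\ge0$ is the assay value and $S$ is a risk score known before testing. Write $\mathbf V=(V_1,\dots,V_K)^\top$. A sample is a failure if $V>C$, where $C>0$, and $p=\Pr(V>C)$. For a set $B$ of samples, $T_B=\sum_{i\in B}V_i$. As in the efficiency analysis of \citet{liu20}, assays have no measurement error.

We replace the score by its percentile, breaking ties at random, so that $S$ is uniform on $(0,1)$. Let $q$ be the quantile function of $V$, and let $U$ be any uniform variable with $V=q(U)$. Define
\begin{equation}\label{eq:delta}
\delta=1-\mathrm{corr}(U,S)=6\,\E(U-S)^2\in[0,2].
\end{equation}
If the original variables are continuous, $1-\delta$ is their Spearman's correlation. The score is \emph{perfect} if $S=U$. It is \emph{monotone} if the law of $V$ given $S=s$ increases stochastically with $s$. Monotonicity is assumed in \eqref{eq:old}. Our general bounds do not need it, and our worst-case examples satisfy it.

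\subsection{Definition of Valid Procedures}

An assay returns $\mathbf a^\top\mathbf V$ for a chosen vector $\mathbf a\in\mathbb R^K$. For a physical pool, the entries of $\mathbf a$ are the volume fractions. A \emph{procedure} chooses each vector as a measurable function of the scores, a random seed and the previous readings. It eventually stops and reports the set of failures. Let $N$ be its number of assays, so that $\phi=\E N/K$.

\begin{defn}
A procedure is \emph{valid} if its report is correct for every $\mathbf V\in[0,\infty)^K$, all scores and every seed. The infimum of $\phi$ over valid procedures is denoted by $\phi^*(K)$.
\end{defn}

Thus the scores may guide the testing, but the readings must establish the results. IND, MP, MPA and mMPA are valid. A valid procedure may be tailored to the joint law of $(V,S)$.

\subsection{Definition of the Packing Number}

For a vector $\mathbf v$ of nonnegative values, let $\beta(\mathbf v)$ be the least number of groups in a partition of the samples such that each group is a singleton or has total at most $C$. This is the number of failures plus the number of bins of capacity $C$ needed to pack the other values. Put
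\[
b_K=\E\beta(\mathbf V)/K .
\]
Each group has $\sum\min(v_i/C,1)\le1$. In an optimal partition, any two groups together have $\sum\min(v_i/C,1)\ge1$, since otherwise they could be merged. Hence
\begin{equation}\label{eq:volume}
\max\Big\{\frac1K,\ \E\min(V/C,1)\Big\}\le b_K\le\frac1K+2\,\E\min(V/C,1).
\end{equation}
Also, $\beta(\mathbf V)$ is at least the number of failures, plus one if the batch contains a non-failure. Therefore $b_K\ge(1+Kp-p^K)/K$. This inequality is strict whenever the non-failures in a batch have positive probability of totalling more than $C$.

\section{Formulation of Packed MPA}\label{sec:method}

A \emph{design} is a forest of binary trees whose leaves are the $K$ samples and whose internal nodes each have two children. We identify a node with the set of leaves below it. To run a design, test each root $B$ as an equal-volume pool, which reveals $T_B$. Then treat each node whose total is known as follows.
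\begin{enumerate}
\item If $T_B\le C$, report all members of $B$ as non-failures.
\item If $T_B>C$ and $B$ is a leaf, report it as a failure.
\item If $T_B>C$ and $B$ is internal, test one child and obtain the total of the other by subtraction.
\end{enumerate}
This procedure is valid. Call a node positive if $T_B>C$. All ancestors of a positive node are positive, so
\begin{equation}\label{eq:count}
N=\#\{\text{roots}\}+\sum_{B\text{ internal}}\one(T_B>C).
\end{equation}
If $k$ divides $K$, then mMPA with pool size $k$ is a design. Its roots are consecutive blocks of $k$ samples, and each internal node splits off its member of highest risk.

\emph{Packed MPA} (pMPA) runs the design that minimizes the conditional expectation of \eqref{eq:count} given the scores. Its name comes from the following explicit design, which proves our main upper bound and requires only $q$ and $\delta$. For a margin $w>0$, predict that sample $i$ is at most $q(S_i+w)$. Pack these predictions into as few pools as possible. Within a pool, place a sample near the root if its prediction is large, or if a small error in its rank would make its value large. Appendix~\ref{app:upper} gives the exact rule.

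\section{Test Efficiencies}\label{sec:eff}

\subsection{A Lower Bound for All Procedures}

\begin{prop}\label{prop:lower}
Every valid procedure uses at least $\beta(\mathbf V)$ assays, for every $\mathbf V$, all scores and every seed.
\end{prop}

See Appendix~\ref{app:lower}. One consequence is a counterpart of the cutoff of \citet{ungar} for binary group testing. Here the answer depends on neither the prevalence nor the score.

\begin{cor}
Let $K\ge2$. Individual testing is optimal among valid procedures if and only if $\Pr(V\le C/2)=0$.
\end{cor}

Indeed, if $V>C/2$ almost surely, then $\beta(\mathbf V)=K$. Otherwise, testing one pair by MPA and the rest individually saves an assay with positive probability and never costs an extra one.

\subsection{pMPA with Different Risk Scores}

\begin{thm}\label{thm:main}
For every joint law of $(V,S)$, every $K\ge1$ and every $k$ dividing $K$,
\begin{equation}\label{eq:chain}
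\frac{1+Kp-p^K}{K}\le b_K\le\phi^*(K)\le\phi_{\pM}(K)\le\phi_{\mM}(k).
\end{equation}
Moreover,
\begin{align}
\phi_{\pM}(K)&\le b_K+5\,\delta^{1/3},\label{eq:strong}\\
\phi_{\pM}(K)&\le b_K+21\,b_K\log_2\big(1+\delta^{1/3}/b_K\big).\label{eq:weak}
\end{align}
In particular, $\phi^*(K)=\phi_{\pM}(K)=b_K$ for a perfect score.
\end{thm}

The chain \eqref{eq:chain} follows from Proposition~\ref{prop:lower} and the definition of pMPA. The other two bounds are proved in Appendix~\ref{app:upper}. Bound \eqref{eq:strong} is intended for strong scores, and bound \eqref{eq:weak} for weak scores when $b_K$ is small.

\subsection{Optimality of the Cube Root}

Overlapping pools and unequal volumes could conceivably compensate for errors in the score at a smaller cost than \eqref{eq:strong}. In the worst case they cannot.

\begin{thm}\label{thm:sharp}
There are absolute constants $c>0$ and $K_0$ with the following property. For every $\delta_0\in(0,1]$ and every $K\ge K_0\delta_0^{-1/3}$, there is a law of $(V,S)$ with continuous marginals, a monotone score and $\delta\le\delta_0$, such that
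\[
\phi^*(K)\ge b_K+c\,\delta_0^{1/3}.
\]
Consequently, for these $K$,
\[
c\,\delta_0^{1/3}\le\sup_{\delta\le\delta_0}\{\phi^*(K)-b_K\}\le\sup_{\delta\le\delta_0}\{\phi_{\pM}(K)-b_K\}\le5\,\delta_0^{1/3},
\]
where the suprema run over all laws with $\delta\le\delta_0$.
\end{thm}

The proof, in Appendix~\ref{app:sharp}, uses a score that is uninformative on a fraction of order $\delta_0^{1/3}$ of the population, whose values lie near $C/2$. To approach $b_K$, a procedure must match almost all of these samples into pairs with total barely below $C$. We show that an adaptive sequence of linear readings can examine at most four candidate partners per sample before it has largely determined that sample.

The lower bounds do not depend on requiring correctness for impossible inputs. If $V$ given $S$ has a positive density on $(0,\infty)$, Proposition~\ref{prop:lower} holds almost surely for every procedure that is correct with probability one. The laws in Theorem~\ref{thm:sharp} have such densities, and that theorem extends in the same way (Appendix~\ref{app:lower}).

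\subsection{Efficiency Comparison between pMPA and mMPA}

\begin{cor}\label{cor:gain}
Consider a family of laws with $p\to0$ and $\E\min(V/C,1)=O(p)$. Suppose that the fraction of failures with scores below the median stays bounded away from zero. Then, for $K\ge1/p$,
\[
\phi_{\pM}(K)=O\big(p\log(1/p)\big),\qquad\text{whereas}\qquad\inf_k\phi_{\mM}(k)=\Omega(\sqrt p).
\]
\end{cor}

This is the familiar advantage of recursive splitting, here with nonzero values below the cutoff. The proof is in Appendix~\ref{app:gain}.

\section{Illustrations}\label{sec:illus}

\emph{Example I: exponential values.} The first simulation of \citet{liu20} has exponential values with mean $400$ and $C=1000$. The lower bound in \eqref{eq:old} is $0.249$ at $K=6$ and tends to $0.082$ as $K$ grows. By \eqref{eq:volume} and \eqref{eq:chain}, every valid procedure needs at least $0.4(1-e^{-2.5})>0.367$ assays per individual, for every score and batch size.

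\emph{Example II: mMPA with a perfect score.} Let $V$ be uniform on $[0.4C,0.6C]$. Lemma~\ref{lem:match} below gives $1/2\le b_K\le1/2+K^{-1/2}$, and pMPA attains $b_K$ with a perfect score. Any three values total more than $C$, so mMPA saves at most one assay per pool, and only when the two smallest values total at most $C$. They total more than $C$ exactly when all values exceed $C/2$, or when the value closest to $C/2$ is the only one below it. For $k\ge2$ this has probability $2^{1-k}$. Thus, for every score,
\[
\phi_{\mM}(k)\ge1-(1-2^{1-k})/k\ge3/4 .
\]
For large batches, pMPA saves twice as many assays as the best mMPA. Turning each sample into a failure with probability $p$ preserves the bound $3/4$ and raises $b_K$ by at most $p$.

\emph{Example III: the logarithm in \eqref{eq:weak}.} Let $0<p\le w\le1$ and $K\ge1/p$. Given $S$, let $Z$ be Bernoulli with mean $(p/w)\one(S>1-w)$, and put $V=2CZ+CS/K$. Then $b_K\le2p$. Also $\delta\le6w^3$, because $U=S$ when $S\le1-w$ and $|U-S|\le w$ otherwise. A node is positive exactly when it contains a failure. Record whether each root is positive and, at each positive internal node, which children are positive. Given the scores, this is a prefix code for the failure set with $N$ ternary symbols. The entropy bound for prefix codes gives
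\[
\phi_{\pM}(K)\ge p\log_3(w/p).
\]
So the logarithm in \eqref{eq:weak} is necessary for pMPA.

\section{Discussion}\label{sec:disc}

The efficiency attainable with a perfect score is the packing bound $b_K$. The worst-case price of an imperfect score is of order $\delta^{1/3}$, and nested equal-volume pools with subtraction achieve that order.

The constants are not optimized. Bound \eqref{eq:strong} is numerically informative only for very strong scores. At correlations near $0.3$, as in the HIV data of \citet{liu20}, the relevant conclusions are \eqref{eq:chain} and the low-prevalence gain of Corollary~\ref{cor:gain}. We do not determine $\phi^*$ for each individual law with an imperfect score. Nor do we claim that the logarithm in \eqref{eq:weak} is necessary for general procedures, since weighted measurements can locate large entries faster than splitting \citep{ipw}.

We count assays only. Finding the best design includes bin packing, which is NP-hard, and large pools may conflict with a detection limit. A misspecified distribution affects the cost of pMPA but not its validity. Measurement error, and hence the diagnostic accuracy comparison of \citet{liu20}, is outside our analysis.

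\appendix
\section{Appendix}

Throughout, we rescale so that $C=1$. We write $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm.

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Say that a matrix $A$ \emph{certifies} $v\ge0$ if every $x\ge0$ with $Ax=Av$ satisfies $x_i\le1$ when $v_i\le1$, and $x_i\ge1$ when $v_i>1$. The assay vectors used by a valid procedure are the rows of a matrix that certifies $\mathbf V$. Indeed, with the same scores and seed, any such $x$ produces the same readings and the same report.

We include a proof of the following form of the theorem of \citet{lavi}. Maximizing a determinant is the device familiar from Auerbach's lemma.

\begin{lem}\label{lem:pack}
Let $a_1,\dots,a_n$, with $n\ge1$, span a real vector space of dimension $r$, and let $v\in[0,\infty)^n$. Suppose that every $x\ge0$ with $\sum x_ia_i=\sum v_ia_i$ satisfies $\max_ix_i\le1$. Then the indices can be split into at most $r$ groups, each with $\sum v_i\le1$.
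\end{lem}

\begin{proof}
No nontrivial nonnegative combination of the $a_i$ vanishes, since any positive multiple of its coefficients could be added to $v$. In particular $r\ge1$, which settles the case $v=0$. Otherwise, indices with $v_i=0$ can be discarded and later added to any group. This preserves the hypothesis and does not increase $r$. So assume that all $v_i>0$, and identify the space with $\mathbb R^r$.

For disjoint sets $G_1,\dots,G_r$ put $h_l=\sum_{i\in G_l}v_ia_i$. When the $h_l$ form a basis, write $v_ia_i=\sum_lg_{il}h_l$. Some partition of all the indices gives a basis. To see this, start from $r$ singletons that give a basis and add the other indices one at a time. Adding $i$ to $G_l$ multiplies $\det(h_1,\dots,h_r)$ by $1+g_{il}$. These factors cannot all vanish, since then $v_ia_i+\sum_lh_l=0$.

Choose a partition that maximizes the absolute determinant, and let $i\in G_k$. Moving $i$ to another set $G_l$ multiplies the determinant by $1-g_{ik}+g_{il}$. Hence $g_{il}\le g_{ik}$ for all $l$. For $t\ge0$ with $tg_{ik}\le1$, the vector
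\[
x=tv_ie_i+\sum_l(1-tg_{il})\sum_{j\in G_l}v_je_j
\]
is therefore nonnegative, and $\sum_jx_ja_j=\sum_lh_l=\sum_jv_ja_j$. So $tv_i\le x_i\le1$ for all such $t$. This forces $g_{ik}>0$ and $v_i\le g_{ik}$. Finally, $\sum_{i\in G_k}g_{ik}=1$ by the definition of $h_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $A$ certify $v$, with columns $a_i$. Let $J$ be the set of failures and $I$ its complement. Every real $x$ with $Ax=Av$ and $x_I\ge0$ has all coordinates in $J$ positive. Otherwise, follow the segment from $v$ to $x$ until a coordinate in $J$ first vanishes. That point is nonnegative and contradicts certification.

It follows that the columns $a_j$, $j\in J$, are linearly independent, since a dependence could be added to $v$ to make one of these coordinates negative. If $I$ is empty, we are done. Otherwise, take the columns $a_i$, $i\in I$, modulo the span of the failure columns. They span a space of dimension $\operatorname{rank}A-|J|$. A nonnegative solution $x_I$ of the quotient equation extends to a solution of $Ax=Av$. This extension is nonnegative by the first paragraph, so $x_i\le1$ on $I$. Lemma~\ref{lem:pack} packs $v_I$ into at most $\operatorname{rank}A-|J|$ groups. Hence $\beta(v)\le\operatorname{rank}A\le N$.
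\end{proof}

Now suppose that $V$ given $S$ has a positive density on $(0,\infty)$, and that the procedure is correct with probability one. Condition on the scores, seed and readings. By Fubini's theorem and induction on the number of assays, the law of $\mathbf V$ on the affine solution space has density proportional to its joint density given the scores. The report is thus correct on a dense subset of the nonnegative solutions. Taking closures shows that $A$ certifies $\mathbf V$ almost surely. Certification is the only consequence of validity used here or in Appendix~\ref{app:sharp}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:upper}

It suffices to exhibit designs satisfying \eqref{eq:strong} and \eqref{eq:weak}. If $\delta=0$, then $V_i=q(S_i)$ almost surely. Taking an optimal partition of these predictions as the roots gives $N=\beta(\mathbf V)$. Assume now that $\delta>0$.

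\subsubsection{Trees from weights}

\begin{lem}\label{lem:tree}
Let a set $G$ of samples have positive weights $\omega_i$, with total $\omega(G)$. From the weights alone, one can partition $G$ into at most $\max\{1,4\omega(G)\}$ pieces and build a tree on each piece, so that the number of positive internal nodes in these trees is at most
\begin{equation}\label{eq:tree}
\sum_{i\in G}\one(\omega_i<1/2,\ V_i>\omega_i)\,\min(2V_i,1)\log_2(1/\omega_i).
\end{equation}
\end{lem}

\begin{proof}
Use as few pieces as possible, each a singleton or of weight at most $1/2$. If there are $k\ge2$ pieces, any two have combined weight above $1/2$. Summing over the $k$ cyclically consecutive pairs gives $2\omega(G)>k/2$.

In a piece with at least two members, all $\omega_i<1/2$. The lengths $\ell_i=\lceil\log_2(1/(2\omega_i))\rceil$ satisfy $\sum2^{-\ell_i}\le1$. By Kraft's inequality, there is a tree in which sample $i$ has depth at most $\ell_i\le\log_2(1/\omega_i)$. Let $B$ be a positive internal node. Its members with $V_i\le\omega_i$ total at most $1/2$, so its other members total more than $1/2$. Thus
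\[
\sum_{i\in B}\one(V_i>\omega_i)\min(2V_i,1)\ge1 .
\]
Sum over the positive internal nodes, noting that sample $i$ belongs to at most $\ell_i$ of them.
\end{proof}

\subsubsection{Choice of weights}

Put $q(u)=\infty$ for $u\ge1$, and write $\bar q=\min(q,1)$, $\bar V=\min(V,1)$ and $D=U-S$. Thus $\E D^2=\delta/6$. If $f$ is nondecreasing with values in $[0,M]$ and $h\ge0$, then
\begin{equation}\label{eq:shift}
\E f(S+h)-\E f(S)=\int_1^{1+h}f-\int_0^hf\le Mh .
\end{equation}
For $0<w\le1$, define the positive function
\[
\omega(s)=\int_1^\infty\bar q(s+wy)\,2y^{-3}\,dy .
\]
Since $2y^{-3}$ is a probability density on $[1,\infty)$ with mean $2$, monotonicity and \eqref{eq:shift} give
\begin{equation}\label{eq:omega}
\omega(s)\ge\bar q(s+w),\qquad\E\{\omega(S)-\bar q(S+w)\}\le w .
\end{equation}
If $D\le w$, then $\bar V\le\omega(S)$. If $D>w$, restricting the integral to $y\ge D/w$ gives $\omega(S)\ge\bar Vw^2/D^2$. Consequently, for any weights $\omega_i\ge\omega(S_i)$, a sample that contributes to \eqref{eq:tree} has $D_i>w$, and its contribution is at most
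\begin{equation}\label{eq:charge}
\min(2V_i,1)\big\{\log_2(1/\bar V_i)+\log_2(D_i^2/w^2)\big\}.
\end{equation}

\subsubsection{Proof of \eqref{eq:strong}}

Take $w=\frac23\delta^{1/3}<1$, weights $\omega_i=\omega(S_i)$ and predictions $c_i=q(S_i+w)$. The roots are the groups of an optimal partition for $\mathbf c=(c_1,\dots,c_K)$, in which infinite predictions are singletons. The variables $S_i+w\pmod1$ are independent and uniform, and they equal $S_i+w$ unless $S_i\ge1-w$. Making the exceptional samples singletons shows that
\[
\E\beta(\mathbf c)\le K(b_K+w).
\]

Apply Lemma~\ref{lem:tree} to each root $G$ that is not a singleton, and join its pieces by any binary tree. Since $\sum_{i\in G}c_i\le1$, the number of joining nodes is at most
\[
3+4\sum_{i\in G}\{\omega_i-\bar q(S_i+w)\}.
\]
None of them is positive unless some $i\in G$ has $D_i>w$, because $D_i\le w$ implies $V_i\le c_i$. By \eqref{eq:omega}, the joining nodes cost at most $3\Pr(D>w)+4w$ assays per individual on average.

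We have $\min(2V,1)\log_2(1/\bar V)\le2/(e\ln2)<1.1$. Adding \eqref{eq:charge} to the preceding costs gives
\[
\phi_{\pM}\le b_K+5w+\E\big[\one(D>w)\{4.1+\log_2(D^2/w^2)\}\big].
\]
Since $4.1+\log_2x\le4.1x$ for $x\ge1$,
\[
\phi_{\pM}\le b_K+5w+\frac{4.1\,\delta}{6w^2}\le b_K+5\,\delta^{1/3}.\qquad\qed
\]

\subsubsection{Proof of \eqref{eq:weak}}

Write $b=b_K$ and $\Delta=\delta^{1/3}$. If $\Delta\le b$, use \eqref{eq:strong} and the inequality $x\le\log_2(1+x)$ on $[0,1]$. Otherwise put $\theta=b/\Delta<1$ and $L=\log_2(1/\theta)$. Take $w=b$ and
\[
\omega_i=\omega(S_i)+\min\{\bar q(S_i+\Delta),\theta\}.
\]
By \eqref{eq:volume}, $\E\bar V\le b$. Then \eqref{eq:shift} and \eqref{eq:omega} give $\E\omega_i\le(b+2w)+(b+\theta\Delta)=5b$. Apply Lemma~\ref{lem:tree} to the whole batch and use the pieces as roots. They cost at most $1/K+20b\le21b$ assays per individual.

A sample with $V_i\le\theta$ and $D_i\le\Delta$ has $V_i\le\omega_i$, so it does not contribute to \eqref{eq:tree}. We have $\E\min(2V,1)\le2b$ and $\Pr(D>\Delta)\le\Delta/6$, and $v\log_2(e/v)$ increases on $(0,1]$. Separating the cases $V>\theta$ and $V\le\theta$, the first term of \eqref{eq:charge} therefore contributes at most
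\[
2bL+\frac\Delta6\cdot2\theta\log_2(e/\theta)\le\frac73bL+\frac b2
\]
in expectation. For the second term, use
\[
\log_2(D^2/b^2)=3L+\log_2(\theta D^2/\Delta^2)\le3L+\theta D^2/\Delta^2 .
\]
Its expected contribution is at most $6bL+b/6$. In total, $\phi_{\pM}\le22b+9bL$. This implies \eqref{eq:weak}, because $\log_2(1+1/\theta)\ge1+L/2$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsubsection{Two lemmas}

The first lemma is a standard random walk argument in bin packing \citep[see][]{coffman}.

\begin{lem}\label{lem:match}
Let $\xi_1,\dots,\xi_n$ be independent with a common continuous law symmetric about zero. The maximum number of disjoint pairs with $\xi_i+\xi_j\le0$ has expectation at least $n/2-\sqrt n$.
\end{lem}

\begin{proof}
Scan the variables in decreasing order of absolute value. Match each positive one to an earlier unmatched negative one, if there is any. The partial sums of the signs form a simple random walk $W_0=0,W_1,\dots,W_n$, and $2\max_kW_k-W_n$ variables remain unmatched. By reflection, $\E\max_kW_k\le\E|W_n|\le\sqrt n$.
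\end{proof}

The second lemma describes all certificates for values near one half.

\begin{lem}\label{lem:pairs}
For every $K$ and $\varepsilon>0$ there is $\eta\in(0,1/4)$ with the following property. Let $I\subseteq\{1,\dots,K\}$. Suppose that $|v_i-1/2|\le\eta$ for $i\in I$, and $1<v_i\le1+\eta$ for $i\notin I$. Let $A$ certify $v$, and let $P$ be the orthogonal projection onto $\ker A$, of rank $d$. Then $\|Pe_i\|\le\varepsilon$ for $i\notin I$, and $I$ contains $d$ disjoint pairs $\{i,j\}$ with
\[
v_i+v_j\le1,\qquad\|P(e_i+e_j)\|\le\varepsilon .
\]
\end{lem}

\begin{proof}
Otherwise, take a sequence of counterexamples with $\eta\to0$. Passing to a subsequence, assume that $I$ and $d$ are fixed and $P\to P_0$, the projection onto a $d$-dimensional space $E$. The case $d=0$ is trivial, so let $d\ge1$.

If $z\in E$ and $\min_iz_i>-1/2$, then $v+Pz$ is eventually nonnegative. Certification gives, in the limit, $z_i\le1/2$ on $I$ and $z_i\ge0$ off $I$. Applying this to both signs of a small vector shows that all vectors of $E$ vanish off $I$. Hence $Pe_i\to0$ for $i\notin I$. Applying it to positive multiples of any $z\in E$ gives $\max_iz_i\le-\min_iz_i$. The same holds for $-z$, so equality holds.

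Since $z_i=\langle P_0e_i,z\rangle$, the polytope $Q=\operatorname{conv}\{P_0e_i:1\le i\le K\}$ has an even support function. Thus $Q=-Q$. As $Q$ spans $E$, it has at least $d$ pairs of opposite vertices. Choose $d$ such pairs. For each pair $\pm u$, choose $z\in E$ such that $u$ is the unique maximizer of $\langle\cdot,z\rangle$ on $Q$. Then $-u$ is the unique minimizer.

Put $z'=Pz$, and let $i$ maximize and $j$ minimize $z'_l/v_l$ over $l$. These ratios converge to $2z_l$ for every $l$. So eventually $z'_i>0>z'_j$, $P_0e_i=u$ and $P_0e_j=-u$. In particular $i,j\in I$ and $P(e_i+e_j)\to0$. The points
\[
v-(v_i/z'_i)z'\qquad\text{and}\qquad v-(v_j/z'_j)z'
\]
are nonnegative solutions of $Ax=Av$, and $v$ lies between them. At each, one of $x_i,x_j$ is zero and the other is at most one. Hence $v_i+v_j\le1$. Different pairs of vertices give disjoint pairs of indices. The conclusion therefore holds far enough along the sequence, a contradiction.
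\end{proof}

\subsubsection{The population}

Put $w=\delta_0^{1/3}/2$. Let $S$ be uniform and $\xi$ an independent standard normal variable. For small $\tau>0$, set
\[
V=|Y|,\qquad Y=m(S)+\tau^2\xi,\qquad m(s)=\begin{cases}1/2,&s\le w,\\1+\tau s,&s>w.\end{cases}
\]
The marginals are continuous, and the score is monotone because $m$ is positive and nondecreasing. As $\tau\to0$, the percentile $U$ converges to $w\Phi(\xi)$ on $\{S\le w\}$ and to $S$ on $\{S>w\}$, where $\Phi$ is the normal distribution function. By \eqref{eq:delta}, $\delta\to6w\cdot w^2/6=\delta_0/8$.

Take $\eta$ from Lemma~\ref{lem:pairs} with $\varepsilon=1/(10K)$. Let $\mathcal E$ be the event $\max_{i\le K}|\xi_i|\le\tau^{-1/2}$. Fix $\tau<\min(w^2,\eta/2)$ small enough that $\delta\le\delta_0$ and $\Pr(\mathcal E^c)\le1/K$. This choice depends only on $K$ and $w$.

Fix a valid procedure, and condition on its seed and the scores until the last step of the proof. Let $I=\{i:S_i\le w\}$ and $n=|I|$. On $\mathcal E$, we have $\mathbf V=\mathbf Y$, and this vector satisfies the hypotheses on $v$ in Lemma~\ref{lem:pairs}. For $i,j\in I$, the inequality $V_i+V_j\le1$ is then equivalent to $\xi_i+\xi_j\le0$. Lemma~\ref{lem:match} gives
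\begin{equation}\label{eq:oracle}
\E\beta(\mathbf V)\le K-n/2+\sqrt n+1 .
\end{equation}

\subsubsection{Few nearly full pairs can be found}

We may omit any assay that is a linear combination of earlier ones, since its reading is already known. Run the procedure on the Gaussian vector $\mathbf Y$, stopping if the readings become inconsistent with every nonnegative vector. On $\mathcal E$ this is the actual run. Let $P_t$ be the orthogonal projection onto the kernel of the first $t$ assays, with $P_0$ the identity.

The norms $\|P_tx\|$ are nonincreasing in $t$, and $P_t$ is determined by the first $t-1$ readings. Given those readings, $(\xi_1,\dots,\xi_K)$ is Gaussian with covariance $P_{t-1}$. This follows by induction, since each new reading is a linear functional chosen from the past.

An ordered pair $(i,j)$ of distinct elements of $I$ is \emph{flagged} at step $t$ if
\[
\|P_{t-1}(e_i+e_j)\|>0.1\ge\|P_t(e_i+e_j)\|\qquad\text{and}\qquad\|P_te_i\|\ge0.6 .
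\]
Each ordered pair is flagged at most once. Suppose that $(i,j_1),\dots,(i,j_s)$ are flagged, the last of them at step $t$. Then
\[
0.6\le\|P_te_i\|\le\Big\|\frac1s\sum_{l}P_t(e_i+e_{j_l})\Big\|+\Big\|\frac1s\sum_le_{j_l}\Big\|\le0.1+s^{-1/2},
\]
so $s\le4$. At most $4n$ ordered pairs are therefore ever flagged.

Let $H$ count the flagged pairs with $|\xi_i+\xi_j|\le1/64$. Whether $(i,j)$ is flagged at step $t$ is determined by the first $t-1$ readings. If it is, then given these readings, $\xi_i+\xi_j$ is normal with standard deviation above $0.1$. It lies in $[-1/64,1/64]$ with conditional probability at most $(1/32)/(0.1\sqrt{2\pi})<1/8$. Summing over pairs and steps gives
\begin{equation}\label{eq:hits}
\E H\le n/2 .
\end{equation}

\subsubsection{Completion of the proof}

Let $P$ be the final projection, $d$ its rank and $R=\max(n-2d,0)$. On $\mathcal E$, take the $d$ pairs from Lemma~\ref{lem:pairs}. They leave exactly $R$ elements of $I$ unpaired. We divide the paired indices $i$, with partners $j$, into three classes.

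First, let $n_1$ count those with $\|Pe_i\|<0.6$. Every paired index satisfies
\[
\|Pe_i\|^2\le\big\{(\|e_i-e_j\|+\varepsilon)/2\big\}^2\le1/2+\varepsilon .
\]
Hence
\[
d=\sum_{i=1}^K\|Pe_i\|^2\le\frac{2d-n_1}{2}+0.36\,n_1+R+K\varepsilon,
\]
which gives $n_1\le8R+1$.

Second, let $n_2$ count those remaining with $|\xi_i+\xi_j|>1/64$. Every pair has a nonpositive sum, so the Cauchy--Schwarz inequality gives
\[
n_2\le128\sum_{\text{pairs}}(-\xi_i-\xi_j)\le128\Big(\Big|\sum_{i\in I}\xi_i\Big|+\sqrt R\,\|\xi_I\|\Big).
\]

Third, every other paired index has $\|Pe_i\|\ge0.6$ and $\|P(e_i+e_j)\|\le0.1$. So $(i,j)$ was flagged, and it is counted by $H$.

Altogether, on $\mathcal E$,
\[
n\le9R+1+128\Big(\Big|\sum_{i\in I}\xi_i\Big|+\sqrt R\,\|\xi_I\|\Big)+H .
\]
The right side is always nonnegative. Take expectations, using $n\Pr(\mathcal E^c)\le1$, \eqref{eq:hits}, the Cauchy--Schwarz inequality and $\E R\le\sqrt{n\,\E R}$. This yields
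\[
n/2-2-128\sqrt n\le137\sqrt{n\,\E R}.
\]
Thus $\E R\ge10^{-5}n$ once $n$ exceeds an absolute constant $n_0$, and $\E R\ge10^{-5}(n-n_0)$ for all $n$.

On $\mathcal E$ we have $N\ge K-d=K-n/2+R/2$, and the last expression is always at most $K$. So $\E N\ge K-n/2+\E R/2-1$. Subtracting \eqref{eq:oracle},
\[
\E\{N-\beta(\mathbf V)\}\ge\tfrac12\,10^{-5}(n-n_0)-\sqrt n-2 .
\]
Now average over the scores and the seed. Since $\E n=wK$ and $\E\sqrt n\le\sqrt{wK}$, the average is at least $10^{-6}wK$ once $wK$ exceeds an absolute constant. The population does not depend on the procedure, so $\phi^*(K)\ge b_K+10^{-6}\delta_0^{1/3}/2$. The final display of the theorem follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor:gain}}\label{app:gain}

\begin{proof}
By \eqref{eq:volume}, $p\le b_K=O(p)$. The bound for pMPA then follows from \eqref{eq:weak} and $\delta\le2$.

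Put $\pi=\Pr(V>C,\ S\le1/2)$, so that $\pi=\Omega(p)$. In mMPA, a sample with score above $1/2$ is tested individually whenever its pool contains a failure with score at most $1/2$. Therefore
\[
\phi_{\mM}(k)\ge\frac1k+\frac12\big\{1-(1-\pi)^{k-1}\big\}\ge\frac1k+\frac{(k-1)\pi}{2\{1+(k-1)\pi\}} .
\]
If $k-1\le\pi^{-1/2}$, the first term is at least $\sqrt\pi/2$. Otherwise the second is at least $\sqrt\pi/4$.
\end{proof}

\end{document}
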